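# Lossless Task Clustering for Few-Shot Classification with Multiple Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study few-shot classifiers that train one metric per cluster of tasks and adapt to a target by combining these metrics linearly. Under squared loss, a cluster's metric is an average of its tasks' own metrics. We ask how many such averages are needed to do as well as the best $k$ unrestricted metrics. For the average task the answer is $\Theta(k^2/\log k)$, with no loss at all, however large the number $N$ of tasks. This holds with task weights inside clusters, and with plain averages when $\log N\le k^{0.99}$. Selecting representative tasks instead can require $\Omega(\sqrt{kN})$ metrics. For the worst normalized combination of tasks, we determine the optimal approximation factor with its leading constant. It is governed by the Gaussian distortion–rate function, and replaces the factor $N/K$ of subset selection by $(1+o(1))/(1-K^{-2/k})$ for $K\gg k$ weighted clusters. Both results are statements about low-rank approximation of arbitrary matrices.

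## 1 Introduction

Metric-based few-shot learning labels a query by comparing it with a few labeled examples (Vinyals et al., 2016; Snell et al., 2017). For diverse tasks, Yu et al. (2018) keep a **bank of metrics**. They (1) cluster the training tasks, (2) train one metric per cluster, and (3) fit a linear combination on each target task.

Clustering is normally judged by how close each task is to its own center. In step (3), however, only the **span** of the bank matters. The best $k$-dimensional span comes from principal components, each of which mixes all the tasks with coefficients of both signs. Cluster metrics are much more restricted: each is an average, and no task is used twice. We ask what this restriction costs.

The best guarantees we know come from singleton clusters, that is, from row subset selection. With $K\ge 2k$ selected tasks, the worst-case squared error exceeds that of the best $k$ metrics by a factor $1+\Theta(k/K)$ in Frobenius norm for large $N$ (Guruswami and Sinop, 2012). In spectral norm the factor is $\Theta(N/K)$ (Boutsidis et al., 2014). The first factor never reaches one, and the second grows with the corpus.

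We show that averaging removes both defects. First, **clustering can be lossless**. The rows of every matrix can be grouped into $O(k^2/\log k)$ clusters whose weighted means span a space at least as good, in Frobenius norm, as the top $k$ singular vectors. This order is optimal. Second, the optimal spectral factor for $K\gg k$ weighted clusters and large $N$ is

$$\frac{1+o(1)}{1-K^{-2/k}},$$

which is about $k/(2\log K)$ when $\log K\ll k$. For plain means the formula holds with $K/\log N$ in place of $K$, provided this ratio tends to infinity.

The first result uses **unbiased rounding** of the singular vectors, analyzed through moments of determinants. The second uses an **exchange argument** for a log-determinant barrier. To our knowledge, these are the first sharp worst-case bounds for the span of cluster means.

## 2 Problem Definition

**Tasks as vectors.** There are $N$ tasks with a common distribution over input pairs $(x,x')$. Give a pair the value $+1$ if its labels agree and $-1$ otherwise, and let $a_i(x,x')$ be the expected value in task $i$. Under squared loss, the excess risk of a metric $\Lambda$ on task $i$ is $\|\Lambda-a_i\|_{L^2}^2$. Training on tasks sampled with given probabilities therefore returns the corresponding average of the $a_i$.

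In orthonormal coordinates the $a_i$ are the rows of a matrix $A\in\mathbb R^{N\times D}$. Up to scale, every matrix arises this way. Take $D$ equally likely pairs $(x_d,x_d')$. In task $i$, label $x_d$ by $+1$ and give $x_d'$ a random sign with mean $A_{id}$.

**Clusterings.** A **$K$-clustering** is a matrix $S$ with at most $K$ columns $s_j\in\mathbb R^N$, which are nonnegative unit vectors with disjoint supports. Its bank consists of the rows of $S^\top A$. We consider two models.

- In the **weighted** model the entries of each $s_j$ are free. Put $\ell=1$.
- In the **uniform** model each $s_j$ is constant on its support. Put $\ell=\log N$.

Tasks may be left unassigned. Collecting them in one extra cluster gives a partition and can only enlarge the span.

**Objectives.** Let $R$ be what remains of $A$ after each row is projected onto the span of the bank. Then $\|R\|_F^2$ is the total excess risk after adaptation. The quantity $\|R\|_2^2$ is the worst squared error over targets $\sum_i\beta_ia_i$ with $|\beta|\le1$. It compares the bank with keeping all $N$ single-task metrics, which is one of the baselines of Yu et al.

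The benchmark is the best rank-$k$ approximation $A_k$. Write $E=A-A_k$, with rows $e_i$. Let $U\in\mathbb R^{N\times k}$ hold the top $k$ left singular vectors, with rows $u_i$. Thus $U^\top U=I$ and $U^\top E=0$. Define

$$B=U^\top SS^\top U.$$

Throughout, $k\ge2$, $N\ge\max(k,3)$, logarithms are natural, and $C,c>0$ are absolute constants.

**Remark: Scope of the Model.** Yu et al. train convolutional encoders by cross-entropy and combine softmax outputs. To first order in the logits, this is the same as combining metrics. Our model keeps their averaging and linear-combination steps, uses squared loss, and treats the $a_i$ as known. It isolates the error caused by clustering.

## 3 Methodology

### 3.1 Lossless Clustering by Unbiased Rounding

Fix $\delta\in(0,1)$. We use a codebook of $O_\delta(k^{1+\delta})$ points in $\mathbb R^k$. Every point of the unit ball is the mean of a distribution on the codebook with covariance at most $\omega I$, where $\omega=O_\delta(1/\log k)$ (Lemma 1).

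> **Algorithm 1: Lossless Task Clustering**
>
> 1. **Scales.** In the weighted model let $\nu_i=|u_i|$. In the uniform model let $\nu_i$ be the least power of two that is at least $\max(|u_i|,N^{-1/2})$.
> 2. **Singletons.** Let $n_0=\lceil384\,\omega k^2\rceil$. Make singleton clusters of the $n_0$ tasks with the largest $|u_i|$, and of the $n_0$ tasks with the largest $|e_i|$. If $N\le n_0$, make every task a singleton.
> 3. **Rounding.** For each other task with $\nu_i>0$, independently draw a codeword with mean $u_i/\nu_i$ and covariance at most $\omega I$.
> 4. **Grouping.** In the weighted model, group tasks by codeword, with weights proportional to $\nu_i$. In the uniform model, group them by codeword and by $\nu_i$.

The large clusters recover $A_k$ up to rounding noise. The singletons remove part of $E$, and this gain pays for the noise. The algorithm succeeds with probability at least $2/3$. It needs one SVD and one semidefinite feasibility problem per task, of size polynomial in $k$.

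**Remark: Similarity Is Not Enough.** Take the $2K$ tasks $(Mj,\pm1)$ for $j=1,\dots,K$, with $M^2>4K$. The optimal $K$-means partition pairs the tasks with equal $j$. All its centroids lie on the first axis, so $\|R\|_F^2=2K$, although $A$ has rank two. Thus no number of $K$-means clusters gives a finite approximation factor.

### 3.2 Spectral Clustering Guarantees by a Barrier

If $B\succeq\lambda I$, then $\|R\|_2^2\le\|E\|_2^2/\lambda$ (Lemma 3). To make $\lambda$ large we fix $t>0$ and maximize

$$\log\det(B-\lambda I)+t\lambda \tag{1}$$

jointly over $S$ and $\lambda<\lambda_{\min}(B)$. At a maximizer, some cluster is cheap to delete, so no new cluster can be very profitable. If $\lambda$ were small, the poorly served tasks near a random direction would form a profitable new cluster.

## 4 Hard Task Families

All our lower bounds use matrices

$$A=I+(M-1)UU^\top,\qquad M\to\infty. \tag{2}$$

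Given $K\ge k$ and $N\ge K^8$, we build $U$ as follows. Take $K^6$ orthonormal bases of $\mathbb R^k$, giving $n=kK^6$ unit vectors $\theta$. For each $\theta$ and each level $r=0,\dots,L-1$, include $4^r$ rows equal to $2^{-r}\sqrt{k/(Ln)}\,\theta$. Pad with zero rows. Then $U^\top U=I$.

In the weighted model take $L=1$. In the uniform model take the largest $L$ with $n(4^L-1)/3\le N$. Since $N/n\ge N^{1/8}$, we have $L\ge\ell/23$ in both models.

Random bases prevent a cluster from aligning with many rows. The levels prevent a plain average from serving rows of very different lengths.

## 5 Results

Table 1 summarizes Theorems 1 and 2, which are stated in Appendix A.

| Bank | Size needed for $\Vert R\Vert_F\le\Vert E\Vert_F$ | Optimal factor $\Vert R\Vert_2^2/\Vert E\Vert_2^2$ |
|---|---|---|
| Selected tasks | $\Omega(\sqrt{kN})$ | $\Theta(N/K)$ (Boutsidis et al., 2014) |
| Uniform clusters | $O_\delta\big(\frac{k^2}{\log k}+k^{1+\delta}\log N\big)$ and $\Omega\big(\frac{k^2}{\log k}+k\sqrt{\log N}\big)$ | $\Theta\big(1+\frac{k}{\log(1+K/\log N)}\big)$ |
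| Weighted clusters | $\Theta\big(\frac{k^2}{\log k}\big)$ | $\Theta\big(1+\frac{k}{\log K}\big)$ |

*Table 1: Worst-case guarantees. The last column assumes $K\ge Ck$. The lower bounds for clusters assume $N\ge k^{16}$ in the middle column and $N\ge K^8$ in the last.*

**Effect of the number of tasks.** With weights, neither guarantee depends on $N$. Without weights, some dependence is necessary, but it is at most logarithmic. The two bounds for lossless uniform clustering match when $k^{16}\le N\le\exp(k^{0.99})$.

**Effect of the number of clusters.** Already $K=Ck$ weighted clusters give a spectral factor $O(k/\log k)$. Further gains are slow: a constant factor requires $K$ exponential in $k$. In the sharp formula, $K^{-2/k}$ is the distortion of a standard Gaussian source encoded at $\log K$ nats per $k$ coordinates (Shannon, 1959).

## 6 Related Work

**Spans of Cluster Means.** Dhillon and Modha (2001) introduced projection onto cluster centroids as a *concept decomposition*. They observed that on text data its error is close to that of the truncated SVD. If signs are allowed, clusterings have the sparsity pattern of CountSketch, which gives $(1+\varepsilon)$-approximations (Clarkson and Woodruff, 2013). Indyk et al. (2019) learn the nonzero values of such a sketch from data.

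**Subset Selection and Sketching.** The bounds for singleton clusters quoted above build on volume sampling (Deshpande et al., 2006) and barrier sparsification (Batson et al., 2012). Lemma 3 is in substance Lemma 3.1 of Boutsidis et al. (2014). Matrices with two singular values, as in (2), are standard hard cases; see Epperly and Webber (2026) for random sketches. Our determinant calculation is in the spirit of volume sampling. Potential (1) combines a barrier with the maximum-volume principle of rank-revealing factorizations (Gu and Eisenstat, 1996).

**Covariance Loss.** Boedihardjo et al. (2024) asked how much covariance is lost when points of the unit ball are replaced by their cluster means. Jain et al. (2022) obtained the optimal additive bound $O(1/\sqrt{\log K})$ in Frobenius norm. They also combine singletons with unbiased rounding. For isotropic data in $\mathbb R^k$, the additive bound says nothing until $K$ is exponential in $k$. Proposition 4 below is multiplicative, holds in every direction, and starts at $K=Ck$. Lemma 1 adds a covariance bound to the fact that Gaussian polytopes contain large balls (Gluskin, 1989).

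## 7 Conclusion

When cluster metrics are combined linearly, $\Theta(k^2/\log k)$ suitably chosen clusters match the best $k$ unrestricted metrics on average. Their optimal spectral factor follows the Gaussian distortion–rate function. Two questions remain. We have not determined the lossless size for uniform clusters when $\log N\ge k^{1-o(1)}$. Our spectral bound is also an existence result, and we do not give an efficient algorithm for maximizing (1).

## Appendix A: Approximation Guarantees

Let $K^*$ be the least $K$ such that every matrix with $N$ rows has a $K$-clustering with $\|R\|_F\le\|A-A_k\|_F$.

**Theorem 1.**

1. *In the weighted model, $K^*\le Ck^2/\log k$. In the uniform model, $K^*\le C_\delta(k^2/\log k+k^{1+\delta}\log N)$ for every $\delta\in(0,1)$.*
2. *If $N\ge k^{16}$, then $K^*\ge ck^2/\log k$ in both models, and $K^*\ge ck\sqrt{\log N}$ in the uniform model.*
3. *If only singleton clusters are allowed, then $K^*\ge\sqrt{kN/2}$.*

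Let $\rho$ be the least number such that every matrix with $N$ rows has a $K$-clustering with $\|R\|_2^2\le\rho\,\sigma_{k+1}(A)^2$.

**Theorem 2.** *In either model, put $J=K/\ell$.*

1. *If $K\ge Ck$, then $\rho\le C\big(1+k/\log(1+J)\big)$.*
2. *If $K/k\to\infty$ and $J\to\infty$, then $\rho\le(1+o(1))/(1-J^{-2/k})$.*

*When $N\ge K^8$, the first bound is tight up to a constant factor and the second is an asymptotic equality. In each upper bound, the same factor also bounds $\sigma_j(R)^2$ in terms of $\sigma_{k+j}(A)^2$, for all $j$ at once.*

## Appendix B: Proof of the Upper Bounds in Theorem 1

**Lemma 1.** *There is a set of at most $C_\delta k^{1+\delta}$ points in $\mathbb R^k$ such that every $u$ with $|u|\le1$ is the mean of a distribution on the set with covariance at most $\omega I$, where $\omega=C_\delta/\log k$.*

*Proof.* For $k$ bounded in terms of $\delta$, use $\{\pm1\}^k$ with independent coordinates. For large $k$, let $\tau=\sqrt{\delta\log k}$ and draw $\lceil k^{1+\delta}\rceil$ standard Gaussian points. Take a $\frac14$-net of the ball of radius $\tau+1$, of size $\exp(O(k\log\log k))$.

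Fix a net point $\mu=|\mu|g$ with $|g|=1$. The slab $\{x:|\langle x,g\rangle-|\mu||\le\frac18\}$ has Gaussian measure at least $k^{-\delta/2-o(1)}$. By Chernoff's bound, it contains $m\ge k^{1+\delta/3}$ of the points, except with probability $\exp(-ck^{1+\delta/3})$.

The components of these points orthogonal to $g$ are independent standard Gaussians. An $m\times k$ Gaussian matrix has norm above $\sqrt m+\sqrt k+s$ with probability at most $e^{-s^2/2}$ (Davidson and Szarek, 2001). By this and Gaussian concentration, except with probability $e^{-cm}$, the components have mean of norm at most $\frac18$ and second-moment matrix at most $4I$.

A union bound makes this hold for all net points. Let $P_\mu$ be uniform on the points in the slab of $\mu$. Its mean is within $\frac14$ of $\mu$, and $\mathbb E_{P_\mu}\langle x-\mu,y\rangle^2\le9$ for all unit $y$.

Now let $|u|\le1$, and consider the net points within $\frac54$ of $\tau u$. For every unit $y$, one of them is within $\frac14$ of $\tau u+y$. The mean $\bar x$ of its distribution satisfies $\langle\bar x-\tau u,y\rangle\ge\frac12$. By separation, some mixture of these $P_\mu$ has mean $\tau u$. Its variance in each direction is at most $(3+\frac54)^2<19$. Divide all points by $\tau$. ∎

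**Lemma 2.** *Let $Z$ have independent rows $z_i$ with $\mathbb Ez_i=u_i$ and $\operatorname{Cov}z_i\preceq d_iI$. Suppose $\chi=\sum_id_i|u_i|^2<1$. Then*

$$\mathbb E\det(Z^\top U)=1,\qquad \mathbb E\det(Z^\top U)^2\le\frac1{1-\chi},\qquad \mathbb E\|\operatorname{adj}(Z^\top U)Z^\top E\|_F^2\le\frac{k\sum_id_i|e_i|^2}{(1-\chi)^2}.$$

*Proof.* For a fixed $N\times k$ matrix $P$, the function $\det(Z^\top P)$ is affine in each $z_i$. Replacing the $z_i$ one at a time by $\mathcal N(u_i,d_iI)$ therefore preserves its mean and cannot decrease its second moment. After this replacement, $Z^\top P=U^\top P+G$, where $G$ has independent $\mathcal N(0,\Sigma)$ rows and $\Sigma=P^\top\operatorname{diag}(d)P$.

Distinct principal minors $\det G_{TT}$ are uncorrelated, since some row occurs in only one of them. Moreover,

$$\mathbb E(\det G_{TT})^2=|T|!\,\det\Sigma_{TT}\le|T|!\prod_{l\in T}\Sigma_{ll}.$$

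For $P=U$ we have $\det(I+G)=\sum_T\det G_{TT}$ and $\operatorname{tr}\Sigma=\chi$. So the mean is $1$, and the second moment is at most $\sum_{j\ge0}\chi^j$.

By Cramer's rule, each entry of $\operatorname{adj}(Z^\top U)Z^\top E$ equals $\det(Z^\top P)$, where $P$ is $U$ with some column $l$ replaced by a column $\xi$ of $E$. Then $U^\top P$ is the identity with its $l$-th diagonal entry set to zero. Hence $\det(U^\top P+G)=\sum_{T\ni l}\det G_{TT}$. Its second moment is at most $\big(\sum_id_i\xi_i^2\big)\sum_{j\ge0}(j+1)\chi^j$. Sum over $l$ and $\xi$. ∎

*Proof of Theorem 1, part 1.* Assume $N>n_0$ and run Algorithm 1. It uses at most $2n_0+C_\delta k^{1+\delta}\ell$ clusters. In the weighted model take $\delta=\frac12$.

For a rounded task, let $z_i$ be $\nu_i$ times its codeword and let $d_i=\omega\nu_i^2$. For all other tasks let $z_i=u_i$ and $d_i=0$. The rows of $Z^\top A$ lie in the span of the bank.

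Since $\sum_i\nu_i^2\le4(k+1)\le6k$, we have $\sum_id_i\le n_0/(64k)$. Let $T$ be the set of $n_0$ tasks chosen for their large $|e_i|$, and let $E_T$ consist of those rows of $E$. Every rounded task has $|u_i|^2\le k/n_0$ and $|e_i|^2\le\|E_T\|_F^2/n_0$. Thus

$$\chi\le\frac1{64},\qquad k\sum_id_i|e_i|^2\le\frac{\|E_T\|_F^2}{64}.$$

Apply Lemma 2 with Chebyshev's and Markov's inequalities. With probability at least $1-\frac4{63}-\frac{16}{62}>\frac23$,

$$\det(Z^\top U)\ge\tfrac12\quad\text{and}\quad\|\operatorname{adj}(Z^\top U)Z^\top E\|_F\le\tfrac14\|E_T\|_F.$$

Then $Y=(Z^\top U)^{-1}Z^\top E$ satisfies $\|Y\|_F\le\frac12\|E_T\|_F$.

The matrix $\hat A=U(Z^\top U)^{-1}Z^\top A=A_k+UY$ has its rows in the span of the bank, and

$$\|A-\hat A\|_F^2=\|E\|_F^2+\|Y\|_F^2.$$

The tasks in $T$ are singletons, so we may replace their rows of $\hat A$ by the exact rows $a_i$. This lowers the squared error by

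$$\|E_T-U_TY\|_F^2\ge(\|E_T\|_F-\|Y\|_F)^2\ge\|Y\|_F^2.$$

Hence $\|R\|_F\le\|E\|_F$. ∎

## Appendix C: Proof of the Upper Bounds in Theorem 2

**Lemma 3.** *If $B\succeq\lambda I$ with $\lambda>0$, then $\sigma_j(R)^2\le\sigma_{k+j}(A)^2/\lambda$ for all $j$.*

*Proof.* The rows of $\hat A=UB^{-1}U^\top SS^\top A$ lie in the span of the bank. We have $A-\hat A=E-UFE$, where $F=B^{-1}U^\top SS^\top(I-UU^\top)$. Also $FF^\top=B^{-1}(B-B^2)B^{-1}=B^{-1}-I$. Therefore

$$(A-\hat A)^\top(A-\hat A)=E^\top(I+F^\top F)E\preceq E^\top E/\lambda.$$

Finally, $R$ is $A-\hat A$ multiplied by an orthogonal projection. ∎

**Proposition 4.** *Let $0<\eta\le\frac1{10}$ and $0<\gamma<1$. For $\theta$ uniform on the unit sphere of $\mathbb R^k$, let $\psi=\mathbb E[\theta_1^2\,\mathbf 1\{\theta_1\ge\sqrt\gamma\}]$. There is an absolute constant $C_0$ such that, if*

$$K\ge C_0\eta^{-7}\left(k+\frac{\ell\gamma(1+\gamma k)}{\psi}\right), \tag{3}$$

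*then some $K$-clustering has $B\succeq(1-8\eta)\gamma I$.*

*Proof.* Put $t=k/(\eta\gamma)$ and $\varepsilon=4\gamma t/K$. By (3), $\varepsilon\le\eta^4/100$. Choose $(S,\lambda)$ maximizing (1) in the given model. A maximizer exists because the set of clusterings is compact, and (1) tends to $-\infty$ uniformly at both ends of the range of $\lambda$.

Let $W=(B-\lambda I)^{-1}$. Stationarity in $\lambda$ gives $\operatorname{tr}W=t$. Suppose, for a contradiction, that $\lambda<(1-8\eta)\gamma$.

Define

$$v_i=W^{1/2}u_i,\qquad m_j=\sum_is_j(i)v_i,\qquad H=\sum_jm_jm_j^\top=I+\lambda W.$$

Then $\sum_iv_iv_i^\top=W$. Writing $h=\operatorname{tr}H$ and $\kappa=\max(1,\|H\|_2)$, we have

$$h=k+\lambda t<(1-7\eta)\gamma t,\qquad \kappa\le1+\gamma\|W\|_2. \tag{4}$$

For a task in cluster $j$ put $z_i=s_j(i)m_j$, and for an unassigned task put $z_i=0$. Let $r_i=v_i-z_i$ and $w_i=|v_i|^2-|r_i|^2$. Since $\sum_is_j(i)r_i=0$ for each $j$, we have $\sum_iw_i=\sum_i|z_i|^2=h$.

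**Step 1: Optimality conditions.** For another clustering, form $H'$ from the same $v_i$ and let $G=I+H'-H$. Keeping $\lambda$ fixed in (1) gives:

**(O1)** If it has at most $K$ clusters and $G\succ0$, then $\det G\le1$.

We also have:

**(O2)** If it has at most $K+1$ clusters and $G\succeq\frac12I$, then $\det G\le1+\varepsilon$.

To see this, note that $\operatorname{tr}(G^{-1}H')\le k+2h\le3\gamma t$. If there are $K+1$ clusters, one of them has $m^\top G^{-1}m\le\frac34\varepsilon$. Deleting it preserves positivity and multiplies the determinant by at least $1-\frac34\varepsilon$. Now apply (O1).

**Step 2: Splitting and removing tasks.** Consider a proper nonempty piece $P$ of cluster $j$. Put $p=\sum_Ps_j(i)^2$ and $\xi=\sum_Ps_j(i)r_i$. After normalization, the piece and its complement have vectors

$$m_P=\frac{pm_j+\xi}{\sqrt p},\qquad m_{\bar P}=\frac{(1-p)m_j-\xi}{\sqrt{1-p}}.$$

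Splitting the cluster gives $G=I+\xi\xi^\top/(p(1-p))$, so $|\xi|^2\le\varepsilon p$ by (O2). Take $P=\{i\}$, or make an unassigned task a singleton. Since existing singletons have $r_i=0$, we obtain

$$|r_i|^2\le\varepsilon\quad\text{for all }i. \tag{5}$$

Next, for every piece,

$$|\xi|^2\le6p|m_j|^2. \tag{6}$$

This is clear if the piece is empty or the whole cluster, or if $|m_j|^2\ge\frac12$. Otherwise, replace the cluster by $P$. Then (O1) gives $(1-|m_j|^2)(1+|m_P|^2)\le1$, so $|m_P|^2\le2|m_j|^2$. Now (6) follows from $\xi=\sqrt p\,m_P-pm_j$.

The formula for $m_{\bar P}$ also shows that removing any set $T'$ of tasks from their clusters gives $H'\succeq H-\Delta$, where

$$\Delta=\sum_{i\in T'}(v_iv_i^\top-r_ir_i^\top)=\sum_{i\in T'}(z_iz_i^\top+z_ir_i^\top+r_iz_i^\top). \tag{7}$$

For $T'=\{i\}$,

$$\det(I-\Delta)=1-w_i-\big(|r_i|^2|z_i|^2-\langle r_i,z_i\rangle^2\big)\ge1-w_i-\varepsilon|z_i|^2.$$

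This matrix has at most one nonpositive eigenvalue, so a positive determinant makes it positive definite. Hence (O1) forces $w_i\ge-\varepsilon|z_i|^2$.

Define the *fee* of task $i$ as $f_i=w_i+2\eta|z_i|^2$. Then

$$f_i\ge w_i,\qquad f_i\ge\eta|z_i|^2,\qquad\sum_if_i=(1+2\eta)h.$$

**Step 3: Inserting a cluster.** For a unit vector $g$, let $b_i=\langle g,v_i\rangle$ and

$$T(g)=\{i:\ b_i>0,\ f_i\le(1-4\eta)b_i^2\}.$$

We claim that, for an absolute constant $C_1$,

$$\sum_{i\in T(g)}b_i^2\le C_1\eta^{-5}\ell\,\varepsilon\kappa. \tag{8}$$

For $i\in T(g)$ we have $|z_i|^2\le b_i^2/\eta$. Also $b_i^2\le w_i+|r_i|^2\le(1-4\eta)b_i^2+\varepsilon$, so $b_i^2\le\varepsilon/(4\eta)$.

In the weighted model, treat $T(g)$ as a single band. In the uniform model, discard the tasks with $b_i^2\le\varepsilon/N$, which contribute at most $\varepsilon$. Divide the rest into $O(\eta^{-2}\log N)$ bands, in each of which $b_i^2$ varies by a factor at most $1+\eta$. It suffices to show that each band $T$ has mass $\mathcal M=\sum_Tb_i^2\le3200\,\varepsilon\kappa/\eta^3$.

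Suppose not. Let $a_0=8\varepsilon/\eta$. Form $T'\subseteq T$ by keeping each task independently with probability $q=a_0/\mathcal M\le\eta^2/(400\kappa)$. Put

$$a=\sum_{T'}b_i^2,\qquad X=\sum_{T'}z_ir_i^\top.$$

Then $\mathbb Ea=a_0$ and $\operatorname{Var}a\le a_0^2/32$. Let $p_j,\xi_j$ belong to the piece of cluster $j$ lying in $T$. By (6),

$$\Big\|\sum_Tz_ir_i^\top\Big\|_F^2=\Big\|\sum_jm_j\xi_j^\top\Big\|_F^2\le6\kappa\sum_jp_j|m_j|^2=6\kappa\sum_T|z_i|^2\le\frac{6\kappa\mathcal M}\eta.$$

Together with (5), this gives $\mathbb E\|X\|_F^2\le a_0(6\kappa q+\varepsilon)/\eta\le\eta a_0/60$. By Chebyshev's and Markov's inequalities, some outcome has

$$\tfrac12a_0\le a\le\tfrac32a_0,\qquad\|X\|_F^2\le\eta a/15.$$

For this outcome $a\le\eta^3/8$, and the matrix (7) satisfies

$$\|\Delta\|_F^2\le\frac{2a^2}{\eta^2}+8\|X\|_F^2\le\eta a,\qquad\|\Delta\|_2\le\frac\eta2,\qquad\operatorname{tr}\Delta\le(1-4\eta)a.$$

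Move $T'$ into a new cluster, with weights proportional to $b_i$ in the weighted model and equal weights in the uniform model. Its vector $y$ satisfies $|y|^2\ge\langle g,y\rangle^2\ge(1-\eta)a$. Now $G\succeq I-\Delta+yy^\top\succeq\frac12I$. Using $\log(1-x)\ge-x-x^2$ for $|x|\le\frac12$,

$$\log\det G\ge-\operatorname{tr}\Delta-\|\Delta\|_F^2+\log\Big(1+\frac{(1-\eta)a}{1+\eta/2}\Big)\ge-(1-4\eta)a-\eta a+(1-2\eta)a=\eta a.$$

Since $\eta a\ge4\varepsilon$, this contradicts (O2). Thus (8) holds.

**Step 4: Bounding $\kappa$.** Let $g$ be a top eigenvector of $W$. Outside $T(g)\cup T(-g)$ we have $b_i^2\le f_i/(1-4\eta)$. By (8),

$$\|W\|_2=\sum_ib_i^2\le2\gamma t+2C_1\eta^{-5}\ell\varepsilon\kappa.$$

Substituting in (4) gives

$$\kappa\le1+\frac{2\gamma k}\eta+\frac{8C_1\ell\gamma k}{\eta^6K}\,\kappa.$$

Since $\psi\le1/k$, condition (3) makes the last coefficient at most $\frac12$. Hence $\kappa\le4(1+\gamma k)/\eta$.

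**Step 5: A random direction.** Call task $i$ *poorly served* if $f_i\le(1-4\eta)\gamma|v_i|^2$. Such a task lies in $T(g)$ whenever $\langle g,v_i\rangle\ge\sqrt\gamma|v_i|>0$. Averaging (8) over a uniformly random $g$ and using (3),

$$\sum_{i\text{ poorly served}}|v_i|^2\le\frac{C_1\ell\varepsilon\kappa}{\eta^5\psi}\le\frac{16C_1\ell\gamma(1+\gamma k)}{\eta^6\psi K}\,t\le\eta t.$$

Fees are nonnegative and $\sum_i|v_i|^2=t$, so

$$(1+2\eta)h=\sum_if_i\ge(1-4\eta)(1-\eta)\gamma t.$$

This gives $h>(1-7\eta)\gamma t$, contradicting (4). ∎

*Proof of the upper bounds in Theorem 2.* For $Q\ge2$, let $x=1-Q^{-2/k}$ and $\gamma=(1-\eta)x$. Then $\gamma k\le2\log Q$. We have

$$\Pr(\theta_1^2+\theta_2^2\ge x)=(1-x)^{k/2-1}\ge1/Q.$$

The angle of $(\theta_1,\theta_2)$ is independent of this event, and lies within $\eta$ of zero with probability $\eta/\pi$. Hence $\psi\ge\gamma\eta/(\pi Q)$. By Proposition 4,

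$$K\ge C\eta^{-8}(k+\ell Q\log Q)\quad\Longrightarrow\quad B\succeq(1-9\eta)(1-Q^{-2/k})I\ \text{ for some }K\text{-clustering}. \tag{9}$$

For part 2, take $Q=J/\log^2J$ and let $\eta\to0$ slowly enough. By concavity, $1-Q^{-2/k}\ge\frac{\log Q}{\log J}(1-J^{-2/k})$. Apply Lemma 3.

For part 1, take $\eta=\frac1{20}$. If $J$ exceeds a large constant, use (9) with $Q=\sqrt J$, together with $1/(1-e^{-y})\le1+1/y$. Otherwise take $\gamma=cJ/k$, with $c$ small enough that $\gamma\le1/(2k)$. Then $\psi\ge\frac12(\frac1k-\gamma)\ge\frac1{4k}$, so (3) holds for small $c$. Lemma 3 gives $\rho\le Ck/J\le Ck/\log(1+J)$. ∎

## Appendix D: Proof of the Lower Bounds

**Lemma 5.** *Suppose that, for some $U$, every allowed $K$-clustering has $\operatorname{tr}B\le\beta k$. If $K<k/\beta$, then $K^*>K$. If $N>K$, then $\rho\ge\max(1,1/\beta)$.*

*Proof.* For the matrix (2), $\|E\|_F^2=N-k$ and $\|E\|_2=1$. Let $S$ have $K'\le K$ columns, and let the columns of $Y$ be an orthonormal basis for their orthogonal complement. The orthogonal complement of the bank is spanned by $A^{-1}Y$, so

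$$RR^\top=Y(Y^\top A^{-2}Y)^{-1}Y^\top,\qquad Y^\top A^{-2}Y=I-(1-M^{-2})Y^\top UU^\top Y.$$

Also $U^\top YY^\top U=I-B$. Thus $R$ has $N-K'$ nonzero singular values. Their squares are $1/(b+(1-b)M^{-2})$ for the eigenvalues $b<1$ of $B$, and the rest equal $1$. By the harmonic mean inequality,

$$\|R\|_F^2\ge\|E\|_F^2-K+\frac k{\beta+M^{-2}}.$$

If $N>K$, we also get $\|R\|_2^2\ge\max\big(1,1/(\beta+M^{-2})\big)$. Let $M\to\infty$. ∎

**Lemma 6.** *Let $Q\ge2$ and $\gamma=1-Q^{-2/k}$. The bases in Section 4 can be chosen so that every $K$-clustering in the given model satisfies*

$$\frac{\operatorname{tr}B}k\le\gamma\left(1+\frac{30K}{LQ}+\frac{12k^2}{K^2}\right). \tag{10}$$

*Moreover, a uniform clustering with any number $K'$ of clusters satisfies $\operatorname{tr}B\le8K'/L$.*

*Proof.* The quantity $k(1-Q^{-2/k})$ increases with $k$, so $\gamma k\ge1$. Let $\varphi(x)=x(x-\gamma)_+/\gamma$, which is $(2/\gamma)$-Lipschitz on $[0,1]$. For a uniform unit vector $\theta$, we have $\Pr(\theta_1^2\ge x)\le(1-x)^{k/2-1}$. Integrating,

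$$\mathbb E\varphi(\theta_1^2)\le\frac2{kQ}+\frac8{\gamma k^2Q}\le\frac{10\gamma}Q.$$

Choose the $K^6$ bases independently and uniformly. For each $l$, their $l$-th vectors are independent and uniform on the sphere. Apply symmetrization and the Rademacher contraction principle (Ledoux and Talagrand, 1991). The expected supremum, over unit $g$, of the sample average of $\varphi(\langle g,\theta\rangle^2)$ minus its mean is at most

$$\frac4\gamma\,\mathbb E\Big\|K^{-6}\sum\pm\theta\theta^\top\Big\|_F\le\frac4{\gamma K^3}.$$

Averaging over $l$, we can fix the bases so that

$$\frac1n\sum_\theta\varphi(\langle g,\theta\rangle^2)\le\frac{10\gamma}Q+\frac{4\gamma k^2}{K^3}\quad\text{for all unit }g. \tag{11}$$

Consider a cluster $\mathcal C$ with $m=U^\top s_j\ne0$, and let $g=m/|m|$. We claim that

$$|m|^2-\gamma\sum_{i\in\mathcal C}|u_i|^2\le\frac{3k}{Ln}\sum_\theta\varphi(\langle g,\theta\rangle^2). \tag{12}$$

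In the weighted model $L=1$, and this follows from $|m|^2\le\sum_{\mathcal C}\langle g,u_i\rangle^2$ and $(x-\gamma)_+\le\varphi(x)$.

In the uniform model, let $z$ be the mean of the rows in $\mathcal C$. Then $|m|^2=\sum_{\mathcal C}(2\langle z,u_i\rangle-|z|^2)$. Take a row of direction $\theta$, and put $\alpha=\langle g,\theta\rangle$ and $\zeta=|z|/|u_i|$. Its contribution to the left side of (12) is

$$|u_i|^2(2\alpha\zeta-\zeta^2-\gamma)\le|u_i|^2(\alpha^2-\gamma).$$

The contribution is positive only if $\alpha>\sqrt\gamma$ and $\zeta$ lies between $\alpha\pm\sqrt{\alpha^2-\gamma}$. These endpoints have ratio at most $4\alpha^2/\gamma$, and $\zeta$ doubles from one level to the next. So at most $3+\log_2(\alpha^2/\gamma)\le3\alpha^2/\gamma$ levels contribute positively. The rows with a given direction and level have total squared norm $k/(Ln)$. Zero rows contribute nothing positive. This proves (12).

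Summing (12) over clusters and using (11) gives (10).

For the last claim, the sum of $(2\alpha\zeta-\zeta^2)_+$ over levels is at most $8\alpha^2$, by a geometric series. Since $\sum_\theta\langle g,\theta\rangle^2=n/k$, each uniform cluster has $|m|^2\le8/L$. ∎

*Proof of Theorem 1, parts 2 and 3.* Apply Lemma 6 in the weighted model with $K=Q=k^2$. Every clustering with at most $k^2$ clusters has $\operatorname{tr}B/k\le43\gamma\le172(\log k)/k$. Lemma 5 gives $K^*\ge k^2/(172\log k)$. Uniform clusterings are a special case, so the bound holds in both models.

In the uniform model, Lemma 5 and the last claim of Lemma 6 give $K^*\ge k^2L/(8K^*)$. Thus $K^*\ge k\sqrt{L/8}\ge ck\sqrt{\log N}$.

For singletons, let $U$ consist of $\lfloor N/k\rfloor$ scaled copies of the $k\times k$ identity, padded with zero rows. Each row has squared norm at most $2k/N$, so $\operatorname{tr}B\le2Kk/N$. Lemma 5 gives $(K^*)^2\ge kN/2$. ∎

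*Proof of the lower bounds in Theorem 2.* Recall that $K/L\le23J$.

For part 2, take $Q=J\log J$. By (10) and concavity,

$$\frac{\operatorname{tr}B}k\le(1+o(1))(1-Q^{-2/k})\le(1+o(1))(1-J^{-2/k}).$$

For part 1 with $J\ge1$, take $Q=2+K/L$. Then (10) gives $\operatorname{tr}B\le C\log(1+J)$. The case $J<1$ occurs only in the uniform model, where $\operatorname{tr}B\le8K/L\le C\log(1+J)$.

In each case Lemma 5 gives the matching bound on $\rho$. ∎
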